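# On functional iterations with shifted splittings for M/G/1 type matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimal nonnegative solution $G$ of $X=\sum_{i\ge0}X^iA_i$ for a positive recurrent M/G/1 type Markov chain whose series $\sum z^iA_i$ converges beyond the unit circle. Favati and Meini accelerate functional iterations by a starting matrix that shares eigenvalues and left eigenvectors with $G$. We show that the eigenvectors are not needed. A scalar shift can be placed in the splitting at no cost in matrix products, and after $n$ steps the error has the left factor $p_n(G)$, where the zeros of $p_n$ are the shifts. Barring breakdown, eigenvalue shifts therefore produce the required starting matrix, and at most $k$ of them produce the $k\times k$ matrix $G$ exactly. We bound the local rate for periodic shifts and obtain Chebyshev acceleration when the spectrum of $G$ is nonnegative. For QBD processes with nonnegative spectrum and an irreducibility property, shifts are optimal to first order among all splittings. A variant of the iteration, defined for almost all shifts, satisfies a global error bound.

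## 1 Introduction

A Markov chain of M/G/1 type has a transition matrix of the form

$$P^t=\begin{pmatrix}B_1&A_0&&\\ B_2&A_1&A_0&\\ \vdots&\vdots&\ddots&\ddots\end{pmatrix},$$

with nonnegative $k\times k$ blocks. Its analysis [1], [13] rests on the minimal nonnegative solution $G$ of

$$X=A(X),\qquad A(X)=\sum_{i\ge0}X^iA_i. \tag{1}$$

We assume throughout that $A(1)$ is irreducible and column stochastic, that the drift is negative (the positive recurrent case), and that $A(z)$ has radius of convergence $R>1$. Then $G$ is column stochastic. Let $\eta>1$ be the smallest modulus of a zero of $\det(zI-A(z))$ outside the closed unit disk, with $\eta=R$ if there is none. If $\eta=\infty$, our bounds hold with any sufficiently large number in its place. Arithmetic is assumed exact.

Each splitting $A(z)=zH(z)+K(z)$, with $H(X)=\sum X^iH_i$ and $K(X)=\sum X^iK_i$, gives a functional iteration

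$$X_{n+1}=F(X_n),\qquad F(X)=K(X)(I-H(X))^{-1}. \tag{2}$$

The classical theory requires $H_i,K_i\ge0$. For $X_0=0$, Meini [12] showed that the fastest of these methods is the U-based iteration $F_0(X)=A_0(I-\sum_{i\ge1}X^{i-1}A_i)^{-1}$. Favati and Meini [6] improved the rate by means of a starting matrix such that

$$W^tX_0=\Lambda W^t,\qquad\text{where } W^tG=\Lambda W^t, \tag{3}$$

$W$ is $k\times h$ of full rank, and $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_h$. Their bound on the rate involves only the remaining eigenvalues $\lambda_{h+1},\dots,\lambda_k$ of $G$.

This construction needs eigenvectors, which may be ill conditioned. Its benefit also accrues one eigenvalue at a time: in the second example of [6], sharing 10 of the 24 eigenpairs still leaves 16718 iterations. We ask whether the eigenvalues alone, approximations to them, or just an interval containing them can give the acceleration.

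They can, if they are put into the splitting instead of the starting matrix. We embed $F_0$ in a family $F_\sigma$ of the form (2) by dropping the condition $K_i\ge0$. For the sequence $X_{n+1}=F_{\sigma_n}(X_n)$ we prove the following.

– The error $G-X_n$ has the left factor $\prod_{m<n}(G-\sigma_mI)$. Hence, if no breakdown occurs, the shifts $\lambda_1,\dots,\lambda_h$ turn any matrix into one satisfying (3). The zeros of the minimal polynomial of $G$ turn it into $G$ (Theorem 2).

– For periodic shifts, the local rate is bounded by a scalar expression in the shifts, the eigenvalues and $\eta$ (Theorem 4). Sufficiently accurate eigenvalues give a rate arbitrarily close to the bound of [6] for $F_0$. If the unshared eigenvalues lie in $[0,b]$, the bound $b/\eta=1-\varepsilon$ can be brought arbitrarily close to $(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$. Shifts taken from the spectrum of the iterate give local quadratic convergence every $k$ steps.

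– For a QBD satisfying an irreducibility condition, with unshared eigenvalues in $[0,1]$, no sequence of splittings of any sign reduces the error more in $n$ steps, to first order and in a natural norm (Theorem 5).

– A variant of essentially the same cost, defined for almost all shifts, obeys a nonasymptotic bound from a fixed start (Theorem 10). If $G$ is diagonalizable and its eigenvalues of large modulus are positive, it needs on the order of $(\eta-1)^{-1/2}$ steps, up to logarithmic factors.

Other accelerations of (2) use relaxation [5], [8] or solve an inner polynomial equation at each step [2]. The shift technique of [10] modifies the equation by means of an eigenvector, and spectral methods [7] rebuild $G$ from all its eigenvalues and eigenvectors.

Several ingredients of our approach are known. For $k=1$, $F_\sigma$ is regula falsi with a fixed endpoint. For quadratic equations it is a linear fractional map, akin to the multishift iterations for Riccati equations (see [9]). The recursion of Section 4 is a matrix form of that of Jenkins and Traub [11], and unshifted matrix versions go back to [4]. Chebyshev parameters come from linear iterations [15], and shifts taken from the iterate come from the QR algorithm [16].

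For degree greater than two, the maps $F_\sigma$ are in general neither linear fractional nor commuting. To our knowledge, the factorization of their error, the bounds for M/G/1 type chains and the optimality theorem are new. We do not claim that these methods outperform cyclic reduction or Newton's method.

Section 2 contains the main convergence results and Section 3 the choice of the shifts. Section 4 deals with global convergence, and Section 5 gives examples.

## 2 Convergence rate and shifts

For $\rho(X)<R$ and $|\sigma|<R$, define

$$A_j^*(X)=\sum_{i\ge j}X^{i-j}A_i,\qquad H(X;\sigma)=\sum_{j\ge0}\sigma^jA^*_{j+1}(X),$$

so that

$$A(X)-A(\sigma)=(X-\sigma I)H(X;\sigma). \tag{4}$$

Put $\Phi(z)=zI-A(z)$, $A^*(z)=H(G;z)$ and $\Psi(z)=I-A^*(z)$. For $X=G$, (4) gives the known factorization

$$\Phi(z)=(zI-G)\Psi(z). \tag{5}$$

The coefficients of $A^*(z)$ are nonnegative, and

$$\rho(A^*(z))<1\quad\text{for } |z|<\eta. \tag{6}$$

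Indeed, for $s$ slightly larger than 1, the negative drift gives $\Phi(s)\mathbf y>0$ for the Perron vector $\mathbf y$ of $A(s)$. By (5), $\Psi(s)\mathbf y>0$, so $\rho(A^*(s))<1$. As $s$ increases, this radius can reach 1 only at a zero of $\det\Phi$.

Since $K(X)=A(X)-XH(X)$, every map (2) can be written as

$$F(X)=X+(A(X)-X)(I-H(X))^{-1}. \tag{7}$$

We denote by $F_\sigma$ the map obtained with $H(X)=H(X;\sigma)$. By (4),

$$F_\sigma(X)=\sigma I-\Phi(\sigma)(I-H(X;\sigma))^{-1}. \tag{8}$$

Its coefficients are $H_i=\sum_{j\ge0}\sigma^jA_{i+j+1}$, $K_0=A_0$, and $K_i=-\sigma H_i$ for $i\ge1$. For polynomial $A(z)$, the recursion $H_i=A_{i+1}+\sigma H_{i+1}$ involves no matrix products. A step of $F_\sigma$ then needs the same products and the same single linear solve as a step of $F_0$. We say that the step is *defined* if $\rho(X)<R$, $|\sigma|<R$ and $I-H(X;\sigma)$ is nonsingular.

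**Lemma 1** *If the step is defined and $E=G-X$, then*

$$G-F_\sigma(X)=(G-\sigma I)\sum_{j\ge0}G^jE\,B_j(X,\sigma), \tag{9}$$

*where*

$$B_j(X,\sigma)=\Big(\sum_{l\ge0}\sigma^lA^*_{j+l+2}(X)\Big)(I-H(X;\sigma))^{-1}.$$

*Proof.* All series converge absolutely, since $\|G\|_1=1<R$. From $G^i-X^i=\sum_{j<i}G^jEX^{i-1-j}$ we obtain $A(X)-X=E-\sum_jG^jEA^*_{j+1}(X)$. By (7), every map (2) therefore satisfies

$$(G-F(X))(I-H(X))=\sum_{j\ge0}G^jEA^*_{j+1}(X)-EH(X). \tag{10}$$

For $H(X)=H(X;\sigma)$, the right-hand side is $\sum_{m\ge1}(G^m-\sigma^mI)EA^*_{m+1}(X)$. Now substitute $G^m-\sigma^mI=(G-\sigma I)\sum_{j+l=m-1}\sigma^lG^j$. □

Consider the iteration

$$X_{n+1}=F_{\sigma_n}(X_n), \tag{11}$$

and set

$$E_n=G-X_n,\qquad p_n(z)=\prod_{m<n}(z-\sigma_m),\qquad \hat p_n(z)=\prod_{m<n}(z-|\sigma_m|).$$

**Theorem 2** *Suppose that the first $n$ steps of (11) are defined. Then*

$$E_n=p_n(G)\sum_{j\ge0}G^jE_0C_j,\qquad \sum_jz^jC_j=\prod_{m=0}^{n-1}\sum_jz^jB_j(X_m,\sigma_m), \tag{12}$$

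*with the factors ordered from left to right. Consequently:*

1. *if $W^tG=\Lambda W^t$, and either $p_n(\Lambda)=0$ or $X_0$ satisfies (3), then $W^tX_n=\Lambda W^t$;*
2. *if $p_n(G)=0$, then $X_n=G$.*

*If all $|\sigma_m|<\eta$, the $n$ steps are defined for every $X_0$ near $G$. If, moreover, $A(z)$ is a polynomial, they are defined for every $X_0$ outside a proper algebraic set.*

*Proof.* Formula (12) follows from (9) by induction, because polynomials in $G$ commute. It gives assertion 2, and it gives assertion 1 through

$$W^tE_n=p_n(\Lambda)\sum_j\Lambda^jW^tE_0C_j.$$

For $|\sigma|<\eta$, the matrix $I-H(G;\sigma)$ is nonsingular by (6), and $F_\sigma(G)=G$. By continuity the steps are defined near $G$. In the polynomial case, each $\det(I-H(X_m;\sigma_m))$ is a rational function of $X_0$ that is finite and nonzero at $X_0=G$. □

Thus $h$ steps with the shifts $\lambda_1,\dots,\lambda_h$ yield a matrix satisfying (3), although $W$ is never computed. Jordan blocks are handled by repeating a shift. Complex shifts may produce complex iterates, whose real parts are at least as accurate.

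We now turn to arbitrary shifts. If $\mathbf w^tG=\lambda\mathbf w^t$ and $I-H(G)$ is nonsingular, then (10) gives

$$\mathbf w^t(G-F(X))=\mathbf w^tE\,Q_F(\lambda)+O(\|E\|^2),\qquad Q_F(\lambda)=I-\Psi(\lambda)(I-H(G))^{-1}. \tag{13}$$

The matrices $Q_F(\lambda_i)$ are the transposes of the matrices $Q_i$ in [6, Theorem 3]. For $F=F_\sigma$ we write

$$Q_\sigma(\lambda)=(A^*(\lambda)-A^*(\sigma))\Psi(\sigma)^{-1}=(\lambda-\sigma)\sum_j\lambda^jB_j(G,\sigma).$$

These matrices need not commute for different $\sigma$, but a single norm controls all of them. For $\mathbf u>0$, let $\|M\|_{\mathbf u}=\max_j(\mathbf u^t|M|)_j/u_j$, which is an induced matrix norm. Let $\mathbf e=(1,\dots,1)^t$.

**Lemma 3** *Let $1\le\theta\le\eta$ and $\theta<R$. Let $\mathbf u>0$ satisfy $\mathbf u^tA^*(\theta)\le\mathbf u^t$; for $\theta<\eta$ one may take $\mathbf u^t=\mathbf e^t\Psi(\theta)^{-1}$. Then*

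$$\|Q_\sigma(\lambda)\|_{\mathbf u}\le\frac{|\lambda-\sigma|}{\theta-|\sigma|}\qquad\text{for } |\lambda|\le\theta,\ |\sigma|<\theta.$$

*Proof.* Let $s=|\sigma|$. By (6) and the Neumann series, $|\Psi(\sigma)^{-1}|\le\Psi(s)^{-1}$. Hence

$$|Q_\sigma(\lambda)|\le|\lambda-\sigma|\sum_{j,l}\theta^js^lA^*_{j+l+2}(G)\,\Psi(s)^{-1}=\frac{|\lambda-\sigma|}{\theta-s}\,(A^*(\theta)-A^*(s))\Psi(s)^{-1}.$$

By assumption, $\mathbf u^t(A^*(\theta)-A^*(s))\le\mathbf u^t\Psi(s)$. Multiplying on the right by $\Psi(s)^{-1}\ge0$ completes the proof. □

The next result allows shifts to be combined with shared eigenvectors. For $h=0$, condition (3) is empty.

**Theorem 4** *Let $0\le h<k$, and repeat cyclically the shifts $\sigma_0,\dots,\sigma_{d-1}$, where $|\sigma_m|<\eta$. Put*

$$\bar r=\max_{i>h}\rho\big(Q_{\sigma_0}(\lambda_i)\cdots Q_{\sigma_{d-1}}(\lambda_i)\big)^{1/d}.$$

*Then*

$$\bar r\le\max_{i>h}\left(\frac{|p_d(\lambda_i)|}{\hat p_d(\eta)}\right)^{1/d}. \tag{14}$$

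*If $\bar r<1$, then for every $X_0$ near $G$ satisfying (3), the sequence (11) is defined and $r:=\limsup_n\|E_n\|^{1/n}\le\bar r$.*

*Proof.* For (14), apply Lemma 3 to each factor with one value $\theta<\eta$, and let $\theta\to\eta$.

The map formed by one cycle is analytic near $G$. By Theorem 2 it preserves the affine space (3). By (12), its derivative at $G$ is $E\mapsto p_d(G)\sum_jG^jEC_j$, with the $C_j$ evaluated at $X_0=G$.

Choose a basis $V$ of $\ker W^t$ such that $GV=VT$, with $T$ triangular. The diagonal entries of $T$ are $\lambda_{h+1},\dots,\lambda_k$. Writing $E=VD$, the derivative becomes $D\mapsto p_d(T)\sum_jT^jDC_j$. This map is block triangular with respect to the rows of $D$, with diagonal blocks

$$p_d(\lambda_i)\sum_j\lambda_i^jC_j=Q_{\sigma_0}(\lambda_i)\cdots Q_{\sigma_{d-1}}(\lambda_i).$$

Its spectral radius is therefore $\bar r^{\,d}$. Ostrowski's theorem [14, §10.1] gives local convergence with $\limsup_n\|E_{nd}\|^{1/n}\le\bar r^{\,d}$. Within a cycle, the error grows by at most a constant factor. □

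With all shifts zero, $\bar r$ is the bound of [6] for $F_0$, and (14) gives $\bar r\le\max_{i>h}|\lambda_i|/\eta$. This is an equality for a QBD, that is, when $A_i=0$ for $i>2$. Indeed, in that case $Q_0(\lambda)=\lambda A_2\Psi(0)^{-1}$ and $\Psi(z)=(I-zA_2\Psi(0)^{-1})\Psi(0)$.

For QBDs with nonnegative spectrum we can identify the best possible sequence of splittings. By (13), the product in the following theorem describes the first-order effect of $n$ steps on $\mathbf w^tE_0$.

**Theorem 5** *Consider a QBD with $A_2\neq0$ and $A^*(1)$ irreducible, and let $\mathbf u$ be the left Perron vector of $A^*(\eta)$. Suppose that $S=\{\lambda_{h+1},\dots,\lambda_k\}\subset[0,1]$, and put*

$$\mu_n=\min\{\max_S|q|:\ \deg q\le n,\ q(\eta)=1\}.$$

*Let $F^{(0)},\dots,F^{(n-1)}$ be any maps (2), with arbitrary complex coefficients and $I-H(G)$ nonsingular. Then*

$$\max_{\lambda\in S}\|Q_{F^{(0)}}(\lambda)\cdots Q_{F^{(n-1)}}(\lambda)\|_{\mathbf u}\ge\mu_n.$$

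*Equality holds for $F^{(m)}=F_{\sigma_m}$ with suitable shifts $\sigma_m\in[0,1]$.*

*Proof.* The assumptions imply that $\rho(A^*(s))\to\infty$ as $s\to\infty$. Hence $\eta$ is finite, $\mathbf u>0$ and $\mathbf u^t\Psi(\eta)=0$.

Since $\Psi$ has degree one, (13) shows that the product $\Pi(\lambda)$ in the statement is a matrix polynomial of degree at most $n$, with $\mathbf u^t\Pi(\eta)=\mathbf u^t$. The scalar polynomial $q(\lambda)=(\mathbf u^t\Pi(\lambda))_1/u_1$ satisfies $q(\eta)=1$ and $|q(\lambda)|\le\|\Pi(\lambda)\|_{\mathbf u}$. This proves the inequality.

For equality, we claim that some minimizing $q$ has $n$ zeros in $[0,1]$. This is clear if $n\ge|S|$. Otherwise $q$ may be taken real. Then $1-q$ is a best approximation to 1 on $S$ from the $n$-dimensional Haar space of real polynomials of degree at most $n$ that vanish at $\eta$. By the alternation theorem [3], $q$ alternates in sign at $n+1$ points of $S$, which proves the claim.

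Take these zeros as shifts. Lemma 3 with $\theta=\eta$ gives $\|\Pi(\lambda)\|_{\mathbf u}\le|p_n(\lambda)|/p_n(\eta)=|q(\lambda)|$. □

## 3 Choosing the shifts

We consider three situations, with decreasing information about $G$. The coefficients $A_i$ are again general.

Suppose first that some eigenvalues are known approximately. A shift, unlike a starting matrix, can be used repeatedly, and this compensates for its error. Let $r_h=\max_{i>h}\rho(Q_0(\lambda_i))$ be the bound of [6] for $F_0$ with $h<k$ exact eigenpairs.

**Corollary 6** *For every $r'\in(r_h,1)$ there are an integer $m$ and a number $\delta>0$ with the following property. If $|\tilde\lambda_i-\lambda_i|<\delta$ for $i\le h$, then (11), with the cycle $\tilde\lambda_1,\dots,\tilde\lambda_h$ followed by $m$ zeros, converges with rate $r<r'$ from every $X_0$ near $G$.*

*Proof.* We apply Theorem 4 with no shared eigenvectors. The relevant matrices are

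$$Q_{\tilde\lambda_1}(\lambda_i)\cdots Q_{\tilde\lambda_h}(\lambda_i)\,Q_0(\lambda_i)^m,\qquad i=1,\dots,k.$$

For exact shifts, they vanish when $i\le h$. When $i>h$, their norms are at most a constant times $\|Q_0(\lambda_i)^m\|$, which is less than $(r')^{h+m}$ for large $m$. Fix such an $m$ and use continuity in the shifts. □

Suppose next that only an interval is known. Let $T_d$ be the Chebyshev polynomial of degree $d$.

**Corollary 7** *Suppose that $\lambda_{h+1},\dots,\lambda_k\in[0,b]$, where $0<b\le1$, and put $\varepsilon=1-b/\eta$. Use cyclically the zeros of $T_d(2z/b-1)$ as shifts. Then, for every $X_0$ near $G$ satisfying (3),*

$$r\le T_d(2\eta/b-1)^{-1/d}\le2^{1/d}\,\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}.$$

*Proof.* The shifts are positive, so $\hat p_d=p_d$. Apply (14), together with $|T_d|\le1$ on $[-1,1]$ and $T_d(x)>\max\{1,\frac12(x+\sqrt{x^2-1})^d\}$ for $x>1$. □

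The case $h=0$, $b=1$ uses no eigenvalue at all. The case $h=1$ covers stochastic starting matrices.

Finally, if nothing is known about the spectrum, the iterate itself can supply the shifts.

**Theorem 8** *There is a constant $c$ such that the following holds for every $X_0$ near $G$. If $\sigma_0,\dots,\sigma_{k-1}$ are the eigenvalues of $X_0$, in any order, then $k$ steps of (11) are defined and $\|E_k\|_1\le c\|E_0\|_1^2$.*

*Proof.* Fix $s\in(1,\eta)$. By (6) and compactness, there are a neighborhood $\mathcal N$ of $G$ and a constant $\beta$ such that, for $X\in\mathcal N$ and $|\sigma|\le s$, the step is defined and $\sum_j\|B_j(X,\sigma)\|_1\le\beta$.

By (9), such a step multiplies the error by at most $(1+s)\beta$. Thus, for $X_0$ near $G$, all the shifts satisfy $|\sigma_m|\le s$ and $X_0,\dots,X_{k-1}$ lie in $\mathcal N$. By (12),

$$\|E_k\|_1\le\beta^k\|p_k(G)\|_1\|E_0\|_1.$$

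Here $p_k$ is the characteristic polynomial of $X_0$. Hence $p_k(G)$ depends polynomially on $X_0$, and it vanishes at $X_0=G$ by the Cayley–Hamilton theorem. It follows that $\|p_k(G)\|_1=O(\|E_0\|_1)$. □

## 4 Global convergence

The rates above are local, and the iterates may have negative entries. Sufficiently small shifts, however, preserve the monotone convergence of the classical methods.

**Theorem 9** *Let $X_0=0$ and $0\le\sigma_n\le\min_i(X_n)_{ii}$ for all $n$. Then (11) is defined and increases to $G$, and each $X_n$ is entrywise at least the $n$-th iterate of $F_0$ from zero.*

*Proof.* We show by induction that $X=X_n$ satisfies $0\le X\le G$ and $A(X)\ge X$. Put $\sigma=\sigma_n$ and $X'=X_{n+1}$.

Since $0\le H(X;0)\le H(X;\sigma)\le A^*(1)$, the step is defined, and (7) gives $X'\ge F_0(X)\ge X$. Since $G-\sigma I\ge0$, (9) gives $X'\le G$. By (4) and (8),

$$A(X')-X'=(X'-\sigma I)\big(H(X';\sigma)-H(X;\sigma)\big)\ge0.$$

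This completes the induction. The remaining claims follow because $F_0$ is monotone on $[0,G]$ and its iterates from zero converge to $G$ [12]. □

To obtain a global bound for arbitrary shifts, we replace $I-H(X_n;z)$ in (8) by a function $\Psi_n(z)$ that is updated recursively. Let $\Psi_0(z)=I$ and

$$\begin{aligned}X_{n+1}&=\sigma_nI-\Phi(\sigma_n)\Psi_n(\sigma_n)^{-1},\\ (z-\sigma_n)\Psi_{n+1}(z)&=\Phi(z)+(X_{n+1}-\sigma_nI)\Psi_n(z).\end{aligned} \tag{15}$$

The last right-hand side vanishes at $z=\sigma_n$, so $\Psi_{n+1}$ is analytic for $|z|<R$. If $A(z)$ has degree $N$, a step costs at most $N$ matrix products and one linear solve. For a QBD, $\Psi_1(z)=I-H(\sigma_0I;z)$ and $\Psi_n(z)=I-H(X_n;z)$ for $n\ge2$. In that case (15) is just (11), started from $\sigma_0I$ with the shifts $\sigma_1,\sigma_2,\dots$.

**Theorem 10** *Let $1\le\theta<\eta$, $M=\mathbf e^t\Psi(\theta)^{-1}\mathbf e$, $n\ge2$, and $|\sigma_m|<\theta$ for $m<n$.*

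1. *The first $n$ steps of (15) are defined for all $(\sigma_0,\dots,\sigma_{n-1})$ outside the zero set of a nonzero analytic function. In particular, they are defined for almost all real shifts.*
2. *If they are defined and $\epsilon_n:=2M\|p_n(G)\|_1/\hat p_n(\theta)<1$, then*

$$\|G-X_n\|_1\le\frac{\theta\,\epsilon_n}{1-\epsilon_n}.$$

*Proof.* Suppose first that all shifts are zero, and write $\Psi_m(z)=I-\sum_jz^jH_j^{(m)}$. Then (15) reads

$$X_{m+1}=A_0(I-H_0^{(m)})^{-1},\qquad H_j^{(m+1)}=A_{j+1}+X_{m+1}H^{(m)}_{j+1}.$$

By induction, $0\le H_j^{(m)}\le A^*_{j+1}(G)$ and $0\le X_{m+1}\le G$, so every step is defined.

For general shifts, Cramer's rule and induction show that $\Psi_m(z)$ is an analytic function of $z$ and the shifts, divided by an analytic function of the shifts alone. By the preceding case, this denominator and $\det\Psi_m(\sigma_m)$ are nonzero when all shifts vanish. This proves assertion 1.

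To prove assertion 2, write $\Psi(z)^{-1}=\sum_jz^j\Gamma_j$ for $|z|<\eta$. Then $\Gamma_j\ge0$, so $\sum_j\theta^j\|\Gamma_j\|_1\le M$. Put $Z=\sum_j\Gamma_jG^j$. We first show that

$$Z \text{ is nonsingular and } \|Z^{-1}\|_1\le2. \tag{16}$$

For $1<s<\eta$, (5) gives $\Phi(s)^{-1}\ge0$, and hence $\rho(A(s))<s$. On the circle $|z|=s$ we therefore have

$$\sum_{t\ge0}(A(z)/z)^t=z\Phi(z)^{-1}=\Psi(z)^{-1}\sum_{l\ge0}z^{-l}G^l.$$

The constant coefficient on the right is $Z$. On the left, it is the matrix of expected numbers of visits to the initial level, for the chain without boundary whose levels range over all integers. Splitting the paths at their successive returns gives $Z=\sum_{m\ge0}U^m$, where $U$ is the column substochastic matrix of first return probabilities. Thus $Z^{-1}=I-U$, which proves (16).

Next we derive an exact error formula. Induction on (15) gives

$$p_n(z)\Psi_n(z)=c_n(z)\Phi(z)+P_n, \tag{17}$$

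where $c_0=0$, $P_0=I$, and

$$c_{m+1}=p_mI+(X_{m+1}-\sigma_mI)c_m,\qquad P_{m+1}=(X_{m+1}-\sigma_mI)P_m.$$

For $n\ge2$, the two leading terms of $c_n$ are $z^{n-1}I+z^{n-2}(X_n-\sum_{m<n}\sigma_mI)$. Consequently, the polynomial

$$L(z)=p_n(z)I-c_n(z)(zI-G)=\sum_lz^lL_l$$

has degree less than $n$ and satisfies

$$L_{n-1}=G-X_n,\qquad \sum_lL_lG^l=p_n(G). \tag{18}$$

Multiplying (17) on the right by $\Psi(z)^{-1}$ and using (5), we get

$$L(z)=P_n\Psi(z)^{-1}+p_n(z)\big(I-\Psi_n(z)\Psi(z)^{-1}\big).$$

Thus $L$ is the Hermite interpolant of $P_n\Psi^{-1}$ at the shifts. In other words, $L=P_n\sum_j\Gamma_jr_j$, where $z^j=p_n(z)q_j(z)+r_j(z)$ and $\deg r_j<n$.

Expand $1/p_n(z)=\sum_{l\ge0}\nu_lz^{-n-l}$ at infinity, and set $\nu_l=0$ for $l<0$. Then $q_j(z)=\sum_{l\le j-n}\nu_lz^{j-n-l}$, and the coefficient of $z^{n-1}$ in $r_j$ is $\nu_{j-n+1}$. Equations (18) become

$$G-X_n=P_nD,\qquad P_n\big(Z-\Omega\,p_n(G)\big)=p_n(G), \tag{19}$$

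where $D=\sum_j\nu_{j-n+1}\Gamma_j$ and $\Omega=\sum_j\Gamma_jq_j(G)$.

It remains to estimate these matrices. Expanding each factor of $1/p_n$ as a geometric series gives $\sum_l|\nu_l|\theta^{-l}\le\theta^n/\hat p_n(\theta)$. Since $\theta\ge1=\|G\|_1$, it follows that

$$|\nu_{j-n+1}|\le\frac{\theta^{j+1}}{\hat p_n(\theta)},\qquad \|q_j(G)\|_1\le\frac{\theta^j}{\hat p_n(\theta)}.$$

Hence $\|D\|_1\le\theta M/\hat p_n(\theta)$ and $\|\Omega\|_1\le M/\hat p_n(\theta)$. By (16) and the second equation in (19),

$$\|P_n\|_1\le2\|p_n(G)\|_1+\epsilon_n\|P_n\|_1.$$

The first equation in (19) now yields the result. □

For a square root acceleration, only the eigenvalues of large modulus need to be positive.

**Corollary 11** *Suppose that $G$ is diagonalizable, with an eigenvector matrix of condition number $\kappa$ in the 1-norm. Let $c\ge0$ be an integer such that $|\lambda|^c\le1/6$ for every eigenvalue $\lambda\notin[0,1]$. Let $1<\theta<\eta$, $\theta\le2$ and $0<\tau\le1$, and put*

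$$d=\left\lceil(\theta-1)^{-1/2}\log(16M\kappa/\tau)\right\rceil,\qquad n=(c+1)d.$$

*Take as shifts the zeros of $z^{cd}T_d(2z-1)$, perturbed arbitrarily slightly if necessary to avoid breakdown. Then (15) gives $\|G-X_n\|_1\le\tau$.*

*Proof.* The polynomial $q(z)=z^{cd}T_d(2z-1)$ has modulus at most 1 on $[0,1]$. The zeros of $T_d(2z-1)$ are positive, so $|T_d(2z-1)|\le|T_d(-3)|\le6^d$ for $|z|\le1$. Thus $|q|\le1$ on the spectrum of $G$, and $\|q(G)\|_1\le\kappa$.

On the other hand,

$$q(\theta)>\tfrac12\big(\sqrt\theta+\sqrt{\theta-1}\big)^{2d}\ge\tfrac12\exp\big(d\sqrt{\theta-1}\big).$$

Hence $\epsilon_n<\tau/4$, and this strict inequality survives a small perturbation of the shifts. Theorem 10 completes the proof. □

By comparison, for a QBD the iteration $F_0$ started at zero has rate $1/\eta$ [12]. It therefore needs about $(\eta-1)^{-1}\log(1/\tau)$ steps for small $\tau$ and $\eta$ near 1.

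## 5 Examples

The first example illustrates Theorem 2 on a cubic equation with noncommuting coefficients. Let $A(z)=A_0+z^3A_3$, where

$$A_0=\begin{pmatrix}21/40&1/4\\3/40&3/4\end{pmatrix},\qquad A_3=\begin{pmatrix}2/5&0\\0&0\end{pmatrix}.$$

The drift is $-1/13$, and the eigenvalues of $G$ are $1$ and $1/2$. The U-based iteration from zero has rate $14/15$, and the bound of [6] for a stochastic start is $1/3$. Starting from $X_0=0$, the two shifts $1/2$ and $1$ give

$$X_1=F_{1/2}(0)=\begin{pmatrix}7/12&1/4\\1/12&3/4\end{pmatrix},\qquad X_2=F_1(X_1)=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}=G.$$

After the first step, $X_1$ already shares with $G$ the left eigenvector $(1,-1)$, which was never computed.

The second example shows the size of the gain in Corollary 7. Consider a QBD whose unshared eigenvalues lie in $[0,b]$ and include $b$, and let $\varepsilon=1-b/\eta$. Table 1 gives the approximate number of steps needed for a first-order error reduction of $10^{-11}$.

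| $\varepsilon$ | $F_0$ | Chebyshev shifts |
|---|---|---|
| $10^{-2}$ | $2.5\cdot10^3$ | $1.3\cdot10^2$ |
| $10^{-4}$ | $2.5\cdot10^5$ | $1.3\cdot10^3$ |
| $10^{-6}$ | $2.5\cdot10^7$ | $1.3\cdot10^4$ |

Table 1: Steps predicted by the factors $(1-\varepsilon)^n$ and $1/T_n(2\eta/b-1)$.

These figures come from the formulas, not from floating point experiments. Our bounds on rates and errors do not depend on the order of the shifts, but the size of the intermediate iterates does. We have not analyzed the effect of this order on rounding errors.
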